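# Bounded solution sets of continuous pseudoinvex programs in the plane and in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The question of which sets are solution sets of pseudoinvex programs is studied. The programs are unconstrained, the objective is continuous and has a subodd upper Dini directional derivative, and Conditions A and C hold. No regularity of the kernel $\eta$ and no growth condition are assumed. It is proved that a nonempty compact subset of the plane is the solution set of such a program if and only if both the set and its complement are connected, and that the objective can then be taken of class $C^\infty$. In every dimension $n\ge 3$ connectedness fails: each finite cubical complex in $\mathbb R^{n-1}$ is homotopy equivalent to the solution set of such a program on $\mathbb R^n$, with a coercive, locally Lipschitz and everywhere differentiable objective. The same results hold for the associated variational-like inequalities.

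**Keywords:** Solution sets, Pseudoinvex programs, Condition C, Dini directional derivatives, Plane continua, Variational-like inequalities

## 1 Introduction

Mangasarian [1] described the solution set of a convex program in terms of one known solution. Jeyakumar and Yang [2] did the same for pseudolinear programs, and Yang [3] for differentiable pseudoinvex programs. Liu et al. [4] treated nondifferentiable pseudoinvex programs under Conditions A and C and suboddness of the upper Dini directional derivative. These results decide which points solve a given program, but not which sets occur as solution sets. For convex programs, the answer is the closed convex sets. For the programs of [4], the solution set is known to be $\eta$-invex. This says little about its shape, since a kernel satisfying Condition C may be discontinuous (see [5]).

The topological results known to us require a continuous gradient and some control at infinity. Pucci and Serrin [6] obtained connectedness of the set of minimizers for $C^1$ functions that satisfy the Palais–Smale condition and have only local minimizers as critical points. Thoma et al. [7] proved that a $C^1$ invex function increasing at infinity has connected sublevel sets. Boumal et al. [8] showed that the solution sets of smooth, globally Polyak–Łojasiewicz functions on Euclidean spaces are, up to diffeomorphism, the contractible manifolds.

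In this paper, we ask which bounded sets are solution sets of the programs of [4], when the feasible set is $\mathbb R^n$ and the objective is continuous. For $n=2$ we give a complete answer: they are the compact connected sets with connected complement (Theorem 4.2). The necessity uses neither differentiability nor a condition at infinity. The sufficiency holds with a $C^\infty$ objective, even for sets that contain no arc. For $n\ge3$, the homotopy type of every finite cubical complex in $\mathbb R^{n-1}$ occurs, already for differentiable objectives (Theorem 5.1). The reason for the difference is that Conditions A and C amount to a family of noncrossing descent segments. Crossings are an obstruction in the plane, whereas in space they can be avoided if each point has enough descent directions.

Several ingredients have precedents. Decompositions of the complement of a plane continuum by chords are used in fixed point theory [9], and countable sums of weak Lyapunov functions appear in Conley [10]. Partitions of space by transfinite induction appear in Conway and Croft [11]. Buczolich [12] found that a level set of a differentiable function with nonvanishing gradient can branch along tangent parabolas (see also [13]), and Lemma 5.1 uses a singularity of this kind.

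## 2 Preliminaries

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuous and $\eta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is an arbitrary map. We consider the program

$$(P)\qquad \min f(x),\quad x\in\mathbb R^n.$$

Its solution set $S$ is assumed nonempty, and $\Omega:=\mathbb R^n\setminus S$. Closed, half-open and open segments are written $[x,y]$, $[x,y)$ and $(x,y)$. The upper Dini directional derivative is

$$f'_+(y;d)=\limsup_{t\to0^+}\frac{f(y+td)-f(y)}{t}.$$

**Definition 2.1.** (See [4]) *The function $f$ is pseudoinvex with respect to $\eta$ if $f(x)<f(y)$ implies $f'_+(y;\eta(x,y))<0$.*

**Condition A** (See [14]): $f(y+\eta(x,y))\le f(x)$ for all $x,y$.

**Condition C** (See [15]): For all $x,y$ and all $\lambda\in[0,1]$,

$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\qquad \eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).$$

**Definition 2.2.** *The pair $(f,\eta)$, with $f$ continuous, is called admissible if*

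(1) *$f$ is pseudoinvex with respect to $\eta$;*

(2) *Conditions A and C hold;*

(3) *$f'_+$ is subodd, that is, $f'_+(y;-d)\ge -f'_+(y;d)$ for all $y,d$.*

**Remark 2.1.** These are the hypotheses of [4, Theorems 4.1 and 4.2] on $\mathbb R^n$, with continuity in place of radial upper semicontinuity. Every differentiable function satisfies (3).

We use one theorem of plane topology. A crosscut of a domain is an open Jordan arc in the domain whose ends lie on the boundary.

**Theorem 2.1.** (See [16, Proposition 2.12]) *If $L$ is a crosscut of a simply connected domain $G$ in the Riemann sphere, then $G\setminus L$ has exactly two components, and the boundary of each, relative to $G$, is $L$.*

## 3 Pseudoinvexity and descent segments

In this section, we replace the kernel by a geometric object.

**Definition 3.1.** *A descent segment is a segment $[y,s)\subset\Omega$, with $y\in\Omega$ and $s\in S$, such that $f'_+(w;s-w)<0$ for every $w\in[y,s)$. A descent map is a map $T:\Omega\to S$ such that each $[y,Ty)$ is a descent segment on which $T$ is constant.*

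A continuous function of one variable with negative upper right Dini derivative is strictly decreasing. Hence $f$ decreases strictly along $[y,Ty]$. The segments also do not cross:

$$[y,Ty)\cap[w,Tw)\ne\emptyset\ \Longrightarrow\ Ty=Tw\text{, and one segment contains the other.}\tag{3.1}$$

**Theorem 3.1.** *The function $f$ is pseudoinvex with respect to some $\eta$ for which Conditions A and C hold if and only if $f$ has a descent map.*

*Proof.* Let $\eta$ be given and fix $\bar x\in S$. For $y\in\Omega$, the point $y^*=y+\eta(\bar x,y)$ belongs to $S$ by Condition A. By Condition C, $\eta(\bar x,w)=y^*-w$ for all $w\in[y,y^*]$. Let $Ty$ be the first point of $S$ on this segment. Then $T$ is constant on $[y,Ty)$, which is a descent segment by pseudoinvexity.

Conversely, let $T$ be a descent map. Call two points *aligned* if they lie on a common segment $[w,Tw]$ with $w\in\Omega$. Put $\eta(x,y)=p(x,y)-y$, where

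(i) $p(x,y)=x$ if $x,y$ are aligned;

(ii) $p(x,y)$ is the point of $[y,Ty]$ at which $f$ equals $f(x)$, if $x,y$ are not aligned and $f(x)<f(y)$;

(iii) $p(x,y)=y$ otherwise.

Condition A is immediate. If $f(x)<f(y)$, then $\eta(x,y)$ is a positive multiple of $Ty-y$, which gives pseudoinvexity.

Condition C says that $p(y,z)=y$ and $p(x,z)=p(x,y)$ for $z\in[y,p(x,y)]$. This is clear in cases (i) and (iii). In case (ii), $z$ is aligned with $y$, so $p(y,z)=y$. Suppose that $z$ is also aligned with $x$. If $z\in\Omega$, then $x,y$ are aligned by (3.1). If $z\in S$, then $z=Ty=p(x,y)$ and $x\in S$; since each segment has only one point in $S$, we get $x=Ty$, and again $x,y$ are aligned. Both conclusions are excluded in case (ii). So $p(x,z)$ is given by (ii) or (iii), and it equals $p(x,y)$. ∎

Suboddness enters through the following observation.

**Lemma 3.1.** *Let $f'_+$ be subodd, let $T$ be a descent map, and let $y\in\Omega$. Then $f(y-t(Ty-y))>f(y)$ for some arbitrarily small $t>0$.*

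*Proof.* We have $f'_+(y;y-Ty)\ge -f'_+(y;Ty-y)>0$. ∎

Next, we show how crossings can be avoided outside the plane.

**Theorem 3.2.** *Let $n\ge3$. Suppose that, for every $y\in\Omega$, the directions of the descent segments starting at $y$ contain a nonempty open cone. Then $f$ has a descent map.*

*Proof.* A nonempty open cone contains an arc $\{d_0+td_1+t^2d_2:|t|<\varepsilon\}$ with $d_0,d_1,d_2$ linearly independent. A two-dimensional subspace contains at most two points of this arc. So the cone is not covered by fewer than continuum many such subspaces.

Well-order $\Omega$ so that each point has fewer than continuum many predecessors, and treat the points in this order. If $y$ lies on a segment already chosen, do nothing. Otherwise, each chosen segment lies in a two-dimensional plane through $y$, so some descent segment starting at $y$ misses all of them. Choose it. The chosen half-open segments partition $\Omega$. Define $T$ on each of them to be its endpoint in $S$. ∎

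## 4 Characterization of the bounded solution sets in the plane

In this section, $n=2$. We begin with the necessary conditions.

**Lemma 4.1.** *Let $(f,\eta)$ be admissible and let $T$ be a descent map. Suppose that $w_k\to m\in\Omega$ and $Tw_k\to a$. Then $a$ and $Tm$ are joined by a path in $\operatorname{conv}\{m,a,Tm\}$ on which $f<f(m)$.*

*Proof.* Put $b=Tm$ and $c=f(m)$. We have $a\in S$, and by continuity $f$ is nonincreasing along $[m,a]$. By Lemma 3.1, $a-m$ is not a negative multiple of $b-m$. If it is a positive multiple, monotonicity along the longer segment gives $[a,b]\subset S$, and we are done.

Now let $a-m$ and $b-m$ be linearly independent. Choose $p\in(m,a)$ with $\min f<f(p)<c$. Then $[m,p]\subset\Omega$. Choose $q\in(m,b)$ so close to $m$ that $\Delta=\operatorname{conv}\{m,p,q\}\subset\Omega$. We have $f<c$ on $[a,p]\cup[q,b]$, so it suffices to prove that $f<c$ on $(p,q)$.

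Suppose the contrary. Since $f\le c$ on $[m,p]\cup[m,q]$, the maximum of $f$ on $\Delta$ is attained at a point $z$ off these two sides. By Lemma 3.1, $z\in(p,q)$ and $Tz-z$ points strictly into $\Delta$. Since $Tz\notin\Delta$, the open segment $(z,Tz)$ leaves $\Delta$ at a point $e\in[m,q)\cup(m,p)$.

If $e\in[m,q)$, then (3.1) puts $z$ on the line through $m$ and $q$, which is false. If $e\in(m,p)$, then $(z,Tz)$ crosses $(m,a)$ transversally. It therefore crosses $(w_k,Tw_k)$ transversally for large $k$, which contradicts (3.1). ∎

**Theorem 4.1.** *Let $(f,\eta)$ be admissible on $\mathbb R^2$, and let $S$ be bounded. Then $S$, $\Omega$ and all sublevel sets of $f$ are connected.*

*Proof.* Take a descent map $T$, and put $Ts=s$ for $s\in S$. A bounded component of $\Omega$ would contain a local maximizer of $f$, contrary to Lemma 3.1. Since $S$ is compact, $\Omega$ is connected.

Let $B\supset S$ be a closed disc. For $c\ge\min f$, put $B_c=\{y\in B:f(y)\le c\}$. Every $y\in B_c$ is joined to $S$ by $[y,Ty]\subset B_c$. Thus $B_c$ is connected as soon as $S$ lies in one of its components. In particular, connectedness persists when $c$ increases, and it holds for large $c$. Let $c^*$ be the infimum of the $c$ for which $B_c$ is connected. Then $B_{c^*}$ is connected, being a nested intersection of compact connected sets. We claim that $c^*=\min f$.

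Suppose that $c^*>\min f$. The set $O=\{y\in B:f(y)<c^*\}$ contains $S$, and its components are path connected and open in $B$. For $y\in B_{c^*}$, let $\kappa(y)$ be the component of $O$ containing $Ty$.

Let $w_k\to m$ in $B_{c^*}$, and pass to a subsequence with $Tw_k\to a\in S$. Then $a\in\kappa(m)$. Indeed, if $f(m)=c^*$ this is Lemma 4.1, and if $f(m)<c^*$ then $[a,m]\cup[m,Tm]\subset O$. Hence $\kappa(w_k)=\kappa(m)$ for large $k$. It follows that $\kappa$ is locally constant, and so constant.

Thus $S$ lies in one component of $O$. Cover $S$ by finitely many closed discs, centered on $S$, whose intersections with $B$ lie in $O$, and join their centers by paths in $O$. This gives a compact connected subset of $O$ containing $S$. Then $B_c$ is connected for some $c<c^*$, a contradiction.

Therefore $S=B_{c^*}$ is connected. Each nonempty sublevel set is the union of $S$ and segments $[y,Ty]$, so it is connected too. ∎

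Next, we turn to the converse. In Lemmas 4.2–4.4, $S\subset\mathbb R^2$ is any nonempty compact connected set with connected complement $\Omega$. We divide $\Omega$ into cells, construct $T$, and then construct $f$.

A *lid* is an open segment $L\subset\Omega$ with both endpoints in $S$. The domain $\Omega\cup\{\infty\}$ is simply connected. By Theorem 2.1, $\Omega\setminus L$ has one bounded and one unbounded component, adjacent to opposite sides of $L$. The bounded one is the *pocket* $P(L)$; it lies in $K_0:=\operatorname{conv}S$.

The *initial cell* is $Q_0=\mathbb R^2\setminus K_0$. Its *children* are the components of $\partial K_0\setminus S$. They are lids, since the extreme points of $K_0$ belong to $S$. If $K_0$ has empty interior, then $S=K_0$ and there are no children.

Let $L=(a,b)$ be a lid. Choose $m\in L$ whose distance $r(L)$ from $S$ is largest. Take orthonormal coordinates $(u,t)$ with origin $m$ such that $a=(\alpha,0)$, $b=(\beta,0)$, $\alpha<0<\beta$, and the pocket is adjacent to $L$ from below. As the pocket is bounded, the downward ray from $m$ meets $S$, first at $c=(0,-\gamma)$. Put

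$$K^-=\operatorname{conv}\big(S\cap\operatorname{conv}\{a,m,c\}\big),\qquad K^+=\operatorname{conv}\big(S\cap\operatorname{conv}\{b,m,c\}\big),$$

$$h(u)=\max\{t:(u,t)\in K^-\cup K^+\},\qquad \alpha\le u\le\beta .$$

The set $K^-$ meets the coordinate axes only at $a$ and $c$, and $K^+$ meets them only at $b$ and $c$. Hence $h$ is continuous, $h(\alpha)=h(\beta)=0$, $h(0)=-\gamma$, and $h<0$ on $(\alpha,\beta)$. It is concave and nonincreasing on $[\alpha,0]$, and concave and nondecreasing on $[0,\beta]$. The *cell* of $L$ is

$$Q(L)=\{(u,t):\alpha<u<\beta,\ h(u)<t\le0\}.$$

It misses $S$, and it is a connected, relatively open subset of $L\cup P(L)$. Its *children* are the components of $(\operatorname{graph}h)\setminus S$. They are lids, since the extreme points of $K^\pm$ belong to $S$, and they lie in $P(L)$.

Starting from $Q_0$, we form the cell of each child, then the cells of their children, and so on.

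**Lemma 4.2.** *The cells obtained in this way partition $\Omega$.*

*Proof.* We first prove the disjoint decomposition

$$L\cup P(L)=Q(L)\ \sqcup\bigsqcup_{L'\text{ child of }Q(L)}\big(L'\cup P(L')\big).\tag{4.1}$$

Fix a child $L'$. The union of $\Omega\setminus P(L)$, $Q(L)$ and the other children is connected and unbounded, and it misses $L'$. Hence it misses $P(L')$. So $P(L')\subset P(L)\setminus Q(L)$, and $P(L')$ is adjacent to $L'$ from below. If the pockets of two children met, they would coincide, since each is connected and misses the other's lid. The two lids would then coincide as well. Finally, a path in $L\cup P(L)$ from any point outside $\overline{Q(L)}$ to $L$ first meets $\overline{Q(L)}$ on a child, and arrives from below. Its starting point lies in the pocket of that child. This proves (4.1).

The same argument decomposes $\Omega$ into $Q_0$, its children and their pockets. Therefore the cells are disjoint, and a point $y\in\Omega$ in no cell lies in the pockets of an infinite sequence of successive lids $L_1,L_2,\dots$. A fixed path in $\Omega$ from $y$ to $Q_0$ meets every $L_k$. Hence $r(L_k)\ge\delta$, where $\delta>0$ is the distance from this path to $S$.

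On the other hand, in the coordinates of any lid $L$, the function $|u|+|t|$ is affine on each of the two triangles, and it is at least $r(L)$ on $S$. So it is at least $r(L)$ on $K^\pm$. Thus $Q(L)$ contains $\{t\le0,\ |u|+|t|<r(L)\}$, which has area $r(L)^2$. The disjoint sets $Q(L_k)\subset K_0$ would all have area at least $\delta^2$, which is impossible. ∎

Each cell has a projection $\pi$. For $Q_0$ it is the nearest point map onto $K_0$. For $Q(L)$ it is $\pi(u,t)=(u,h(u))$.

For each child $L$, let $\nu(L)$ be its unit normal pointing away from the pocket, and put $p(L)=m+\varepsilon\nu(L)$. Here $\varepsilon>0$ is at most the length of $L$, and so small that $p(L)$ lies in the interior of the parent cell and is projected into $L$ by the parent's projection. The *tent* $\Theta(L)$ is the open triangle with base $L$ and apex $p(L)$. By convexity, it also lies in the interior of the parent cell and is projected into $L$.

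Define the open sets $E_0=Q_0$ and $E(L)=Q(L)\cup\Theta(L)$. The projection of $Q(L)$ extends to $E(L)$ by the same formula.

**Lemma 4.3.** *There is a map $T:\Omega\to S$ such that every $[y,Ty)$ lies in $\Omega$ and $T$ is constant on it. Moreover, in the coordinates of each lid $L$ of the construction:*

(i) *if $y=(u,t)\in E(L)$ and $u<0$, then $Ty\in K^-+(-\infty,0]^2$; if $u>0$, then $Ty\in K^++[0,\infty)\times(-\infty,0]$;*

(ii) *if $y$ tends to a point of $E(L)$ on the axis $u=0$, then $Ty\to c$.*

*Proof.* Let $E$ be $E_0$ or some $E(L)$, with projection $\pi$. Let $W$ be $E$ minus the tents of its children. By Lemma 4.2, the sets $W$ partition $\Omega$.

Let $y\in W$. If $\pi(y)\in S$, put $Ty=\pi(y)$. Then $[y,Ty)$ lies in $W$ and in one fiber of $\pi$. Otherwise $\pi(y)$ lies in a child $L'=(a',b')$, whose tent has apex $p'$. Put

$$Ty=a'\ \text{ if }\pi(y)\in(a',\pi(p')],\qquad Ty=b'\ \text{ if }\pi(y)\in(\pi(p'),b').$$

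The set $E\cap\pi^{-1}(L')$ is open and convex, and $\pi$ is affine on it. If $Ty=a'$, the segment $[y,a')$ stays in this set and is projected into $(a',\pi(p')]$. It also stays in the closed half-plane bounded by the line $a'p'$ that does not contain the tent. So it lies in $W$, and $T=a'$ on it. The case $Ty=b'$ is the same.

(i) Let $u<0$. If $y\in W$, then $Ty\in K^-$. Otherwise $y\in\Theta(L')$ for a child $L'\subset K^-$, and $Ty$ is defined by the rule of $E(L')$. It lies on the graph belonging to $L'$, so

$$Ty\in\overline{L'}-[0,\infty)\,\nu(L').$$

Both coordinates of $\nu(L')$ are nonnegative, because $h$ is nonincreasing on $[\alpha,0]$. This gives the claim. The case $u>0$ is symmetric.

(ii) On the axis, $T=c$. Let $y$ approach a point of $E(L)$ on the axis from the left. If a child on the left has the endpoint $c$, then eventually $y$ is outside its tent and $Ty=c$. Otherwise, points of $S\cap\operatorname{graph}h$ accumulate at $c$ from the left. The child containing $\pi(y)$, when there is one, then shrinks to $c$, and so does its tent. Eventually $y\in W$, and $Ty\to c$. The approach from the right is symmetric. ∎

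**Lemma 4.4.** *There is a nonnegative $f\in C^\infty(\mathbb R^2)$ that vanishes on $S$ and satisfies $\nabla f(y)\cdot(Ty-y)<0$ for all $y\in\Omega$.*

*Proof.* Let $\mathcal F$ be the convex cone of nonnegative $C^\infty$ functions $\varphi$ that vanish on $S$ and satisfy $\nabla\varphi(y)\cdot(Ty-y)\le0$ on $\Omega$. For $y\in\Omega$, let $D(y)\subset S$ be the set of limits of sequences $Ty_k$ with $y_k\to y$. It contains $Ty$. Call $\varphi$ *strict at $y$* if

$$\nabla\varphi(y)\cdot(s-y)<0\quad\text{for all }s\in D(y).$$

Since $D$ has closed graph and $S$ is compact, $\varphi$ is strict on an open set, and the inequality is uniform on compact subsets of that set. Adding a member of $\mathcal F$ preserves strictness.

We show, by induction on the generation of the cell, that at each $y_0\in\Omega$ some member of $\mathcal F$ is strict. Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'>0$ on $(0,\infty)$. If $y_0\in Q_0$, take $\psi\circ\ell$, where $\ell$ is affine, $\ell(y_0)>0$, and $\ell\le0$ on $K_0$.

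Let $y_0=(u_0,t_0)\in Q(L)$, and put $3\delta=t_0-h(u_0)$. Choose $\rho>0$ so small that

$$Z=\{(u,t):\alpha\le u\le\beta,\ h(u)+\delta\le t\le\rho\}$$

is a compact subset of $E(L)$. Let $H^-$ and $H^+$ be Bernstein polynomials of $h+2\delta$ on $[\alpha,0]$ and $[0,\beta]$, with uniform error less than $\delta$. They have the concavity and monotonicity of $h$ on these intervals, and $H^-(0)=H^+(0)$. Take a smooth $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put

$$H(u)=(1-\theta(u/\sigma))H^-(u)+\theta(u/\sigma)H^+(u),\qquad g(u,t)=t-H(u).$$

For small $\sigma>0$, we have $h+\delta<H<h+3\delta$ on $[\alpha,\beta]$, and $H'$ is bounded there independently of $\sigma$. In particular, $g(y_0)>0$. We claim that, for small $\sigma$,

$$\nabla g(y)\cdot(Ty-y)\le-\delta/2\quad\text{whenever }y\in Z,\ g(y)\ge0.\tag{4.2}$$

If $u\le-\sigma$, consider the affine function $\ell(w)=g(y)+\nabla g(y)\cdot(w-y)$. Concavity of $H^-$ gives $\ell\le-\delta$ on $K^-$. Both coordinates of $\nabla g(y)$ are nonnegative, so $\ell(Ty)\le-\delta$ by Lemma 4.3(i), and (4.2) follows. The case $u\ge\sigma$ is symmetric. For $y\in Z$ with $|u|\le\sigma$, Lemma 4.3(ii) and compactness give $Ty\to c$ uniformly as $\sigma\to0$. Since $H'$ is bounded,

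$$\nabla g(y)\cdot(Ty-y)=-\gamma-t+o(1)\le-\delta+o(1).$$

This proves (4.2).

Take a smooth $\chi\ge0$ with $\chi(t)=1$ for $t\le\rho/2$ and $\chi(t)=0$ for $t\ge\rho$. Put $\varphi_1=\chi(t)\psi(g)$ for $\alpha\le u\le\beta$, and $\varphi_1=0$ elsewhere. This function is smooth and supported in $Z$. By (4.2), it is strict at $y_0$, and $\nabla\varphi_1(y)\cdot(Ty-y)\le0$ outside $Z_1=Z\cap\{t\ge\rho/2\}$.

The compact set $Z_1\subset\Theta(L)$ lies in the parent cell. By induction, some finite sum $\varphi_0\in\mathcal F$ is strict on $Z_1$. For large $M$, the function $\varphi_1+M\varphi_0$ belongs to $\mathcal F$ and is strict at $y_0$. This completes the induction.

Now choose a sequence $f_k\in\mathcal F$ whose open sets of strictness cover $\Omega$. Put $f=\sum\varepsilon_kf_k$, with $\varepsilon_k>0$ so small that the series and all its derivatives converge locally uniformly. ∎

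We can now state the characterization.

**Theorem 4.2.** *For a nonempty compact set $S\subset\mathbb R^2$, the following are equivalent:*

(1) *$S$ is the solution set of $(P)$ for some admissible pair $(f,\eta)$;*

(2) *$S$ is the solution set of $(P)$ for some admissible pair $(f,\eta)$ with $f\in C^\infty$;*

(3) *$S$ and $\mathbb R^2\setminus S$ are connected.*

*Proof.* Clearly (2) implies (1), and (1) implies (3) by Theorem 4.1. Assume (3), and take $T$ and $f$ from Lemmas 4.3 and 4.4. Since $f\ge0$, $f=0$ on $S$, and $\nabla f\ne0$ on $\Omega$, the solution set is exactly $S$. The map $T$ is a descent map, so Theorem 3.1 supplies $\eta$. Suboddness follows from differentiability. ∎

**Remark 4.1.** Thus a pair of disjoint closed discs is never such a solution set. On the other hand, every arc, the closed topologist's sine curve and the pseudo-arc are. In particular, the $\eta$-invex set of [4, Theorem 4.1] need not be path connected.

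**Remark 4.2.** Suboddness cannot be omitted from Theorem 4.1. For any nonempty closed $S$, every selection of nearest points is a descent map for $f=\operatorname{dist}(\cdot,S)$. So the other hypotheses alone allow every nonempty closed set.

Boundedness cannot be omitted either. The function $f(u,t)=e^u(t^2-1)^2$, a variant of an example in [7], is minimized on two parallel lines. It has the descent map given by $T(u,t)=(u-|t-1|,1)$ for $t\ge0$ and $T(u,t)=(u-|t+1|,-1)$ for $t<0$.

## 5 Solution sets in higher dimensions

We first construct a differentiable function of two variables with a ridge that contains no stationary point. Let $\zeta(t)=\sin t$ for $|t|\le\pi/2$, and $\zeta(t)=\operatorname{sign}t$ otherwise. Define

$$b(u,\zeta)=\begin{cases}\dfrac{8u^2\zeta^2}{(u^2+\zeta)^2},&u>0,\ \zeta>0,\\[2mm] 0,&\text{otherwise},\end{cases}$$

$$\Phi(u,\zeta)=-\zeta-u^2+u\zeta+b(u,\zeta),\qquad F(u,t)=8+t^2+\Phi(u,\zeta(t)).$$

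Then $F>0$ for $|u|\le2$. For $u,\zeta>0$ and $q=u^2/\zeta$,

$$\partial_ub=\frac{16u(1-q)}{(1+q)^3},\qquad \partial_\zeta b=\frac{16q^2}{(1+q)^3}.\tag{5.1}$$

Hence $F$ is locally Lipschitz, and of class $C^1$ off the origin. Since $0\le b\le8u^2$, it is also differentiable at the origin, with gradient $(0,-1)$.

Call $p'$ a *target* for $p$ if $\nabla F(w)\cdot(p'-p)<0$ for all $w\in[p,p']$. For $\varepsilon>0$, put

$$t_\varepsilon=\begin{cases}t+\varepsilon,&-\pi/2\le t\le0,\\ t-\varepsilon,&0<t\le\pi/2,\\ (\pi/2+\varepsilon)\operatorname{sign}t,&|t|>\pi/2.\end{cases}$$

**Lemma 5.1.** *Let $p=(u,t)$ with $|u|<2$. There is $u'\in\{-3,3\}$, of the same sign as $u$ if $|u|\ge1$, such that $(u',t_\varepsilon)$ is an interior point of the set of targets for $p$ for all sufficiently small $\varepsilon>0$.*

*Proof.* We claim that there is a nondecreasing function $u^*:\mathbb R\to(-1,1)$, with $u^*(0)=0$, such that

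$$\operatorname{sign}\partial_uF(u,t)=\operatorname{sign}(u^*(t)-u),\tag{5.2}$$

$$t\,\partial_tF(u^*(t),t)>0\quad\text{for }t\ne0.\tag{5.3}$$

For $-1\le\zeta\le0$, the derivative $\partial_u\Phi=\zeta-2u$ vanishes at $u=\zeta/2$, and there $\partial_\zeta\Phi=-1+u<0$. For $0<\zeta\le1$, we have $\partial_u\Phi>0$ when $u\le0$. When $u>0$, (5.1) gives

$$\frac{\partial_u\Phi}{u}=\sqrt{\zeta/q}-2+\frac{16(1-q)}{(1+q)^3}.$$

This expression is strictly decreasing in $q\in(0,1]$, positive at $q=1/2$, negative for $q\ge1$, and increasing in $\zeta$. It therefore has a unique zero $q^*\in(1/2,1)$, which increases with $\zeta$. At $u=\sqrt{q^*\zeta}$, (5.1) gives $\partial_\zeta\Phi>-1+32/27>0$. Since $\partial_tF=2t+\zeta'(t)\partial_\zeta\Phi$, the claim follows.

Take $u'=3$ if $u>u^*(t)$, or if $u=u^*(t)$ and $t>0$. Otherwise take $u'=-3$. There are four cases.

(i) Let $|t|>\pi/2$. For small $\varepsilon$, both $\zeta$ and $u^*$ are constant along the segment, and the first coordinate moves away from $u^*$. The term $t^2$ has negative derivative. So $(u',t_\varepsilon)$ is a target.

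(ii) Let $|t|\le\pi/2$ and $u\ne u^*(t)$. By (5.2), $(u',t)$ is a target, and the segment misses the origin. By continuity of $\nabla F$, the same holds for $(u',t_\varepsilon)$ with small $\varepsilon$.

(iii) Let $0<|t|\le\pi/2$ and $u=u^*(t)$. Since $u^*$ is nondecreasing, (5.2) gives $(u'-u)\partial_uF\le0$ along the whole segment to $(u',t_\varepsilon)$. By (5.3), $(t_\varepsilon-t)\partial_tF<0$ in a fixed neighborhood of $p$. Outside this neighborhood, the directional derivative is uniformly negative for $\varepsilon=0$, and hence for small $\varepsilon$.

In cases (i)–(iii) the segment misses the origin, so all points near $(u',t_\varepsilon)$ are targets as well.

(iv) Let $p=(0,0)$. On the set $\{u\le0,\ 0\le t\le1/4\}$ we have $\partial_uF\ge0$ and $\partial_tF=2t-(1-u)\cos t<0$. Hence every interior point of this set is a target. ∎

A *finite cubical complex* in $\mathbb R^m$ is a nonempty finite union of closed faces, of any dimensions, of the standard cubical grid.

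**Theorem 5.1.** *Let $n\ge3$, and let $X$ be a finite cubical complex in $\mathbb R^{n-1}$. Then there is an admissible pair $(f,\eta)$ on $\mathbb R^n$ such that*

(1) *$f$ is coercive, locally Lipschitz and Fréchet differentiable everywhere;*

(2) *the solution set of $(P)$ is a compact polyhedron homotopy equivalent to $X$.*

*Proof.* Put $m=n-1$. Scale the grid to mesh $6$, and assume that $X\subset[0,6N]^m$ with $N\ge1$. We may also assume that $X$ contains every grid vertex of this cube. Indeed, the missing vertices can be attached one at a time by single edges, which preserves the homotopy type.

*The objective.* Choose an even $C^1$ function $\omega$, nonincreasing in $|u|$, equal to $1$ on $[-1,1]$ and positive exactly on $(-2,2)$, with $\omega=0$ elsewhere. For each grid edge $e$ of $[0,6N]$, with midpoint $m_e$, put $\omega_e(u)=\omega(u-m_e)$. For each grid vertex $v$ of $[0,6N]$, let $\omega_v=1-\sum_e\omega_e$ where $v$ is a nearest vertex, and $\omega_v=0$ elsewhere. These functions form a $C^1$ partition of unity on $\mathbb R$.

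For $(x,t)\in\mathbb R^m\times\mathbb R$, define

$$U(x)=\sum_{\sigma\not\subset X}\ \prod_{i=1}^m\omega_{\sigma_i}(x_i),\qquad V(x,t)=\sum_{i=1}^m\sum_e\omega_e(x_i)\,F(x_i-m_e,t),$$

where $\sigma=\sigma_1\times\dots\times\sigma_m$ runs over the grid faces of $[0,6N]^m$. Let $d$ be the distance to the box $[-1,6N+1]^m\times[-2,2]$, and put

$$f=UV+d^2.$$

Then $f\ge0$, and (1) holds.

*The solution set.* Fix $x$. Let $J$ be the set of indices $i$ for which $a_i:=\omega_{e_i}(x_i)>0$ for some edge $e_i$; this edge is unique. Choose vertices $v_i$ with $\omega_{v_i}(x_i)=1$ for $i\notin J$, and endpoints $v_i$ of $e_i$ with $\omega_{v_i}(x_i)=1-a_i$ for $i\in J$. For $I\subset J$, let $\sigma(I)$ be the face with factors $e_i$ for $i\in I$ and $v_i$ otherwise. Then

$$U(x)=\sum_{I\subset J,\ \sigma(I)\not\subset X}\ \prod_{i\in I}a_i\prod_{i\in J\setminus I}(1-a_i).\tag{5.4}$$

The family of sets $I$ in this sum is closed under enlargement. Hence (5.4) is nondecreasing in each $a_i\in[0,1]$, and $U(x)=0$ if and only if $\sigma(J)\subset X$. Since $X$ contains all vertices, $U(x)>0$ implies $J\ne\emptyset$, and so $V(x,t)>0$. It follows that

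$$S=\{U=0,\ d=0\}=(X+[-1,1]^m)\times[-2,2].$$

Apply in each coordinate the continuous map that collapses every $[v-1,v+1]$ to $v$ and is affine in between. It sends $\sigma+[-1,1]^m$ onto $\sigma$ for every face $\sigma$. Both sets are convex, so straight-line homotopies show that it is a homotopy inverse of the inclusion $X\subset X+[-1,1]^m$. This proves (2).

*The kernel.* Let $y=(x,t)\notin S$. For $i\in J$, apply Lemma 5.1 to $(x_i-m_{e_i},t)$, obtaining $u_i'$, and take $v_i=m_{e_i}+u_i'$. By the sign condition in the lemma, this is an allowed choice in (5.4).

The number $t_\varepsilon$ does not depend on $i$. So for small $\varepsilon$ there is an open neighborhood $Y\subset S$ of $(v_1,\dots,v_m,t_\varepsilon)$ with the following property: for all $y'=(x',t')\in Y$ and $i\in J$, the point $(x_i'-m_{e_i},t')$ is a target for $(x_i-m_{e_i},t)$.

Along $[y,y']$, formula (5.4) remains valid, and every $a_i$ is nonincreasing. Hence $U$ is nonincreasing. The derivative of $V$ along the segment is nonpositive, and it is negative wherever $V>0$. The same is true of $d^2$, which is convex and vanishes at $y'$. At a point outside $S$, either $d>0$ or both $U$ and $V$ are positive. So the derivative of $f$ there is negative.

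Thus the part of $[y,y']$ before its first point in $S$ is a descent segment, for every $y'\in Y$. Theorems 3.2 and 3.1 supply $\eta$, and suboddness follows from differentiability. ∎

A finite simplicial complex with $k$ vertices is homeomorphic to a cubical subcomplex of $[0,1]^k$ (see [17, Chapter 4]). This gives the following result.

**Corollary 5.1.** *Every nonempty finite simplicial complex is homotopy equivalent to the compact solution set of $(P)$ for an admissible pair, with $f$ differentiable, on some $\mathbb R^n$. Any positive finite number of components occurs already for $n=3$.*

The standard deformation argument shows that $f$ cannot in general be taken of class $C^1$ in Theorem 5.1.

**Proposition 5.1.** *Let $(f,\eta)$ be admissible on $\mathbb R^n$, with $f\in C^1$ and $S$ bounded. Then $S$ is a nested intersection of compact contractible sets. In particular, $S$ is connected.*

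*Proof.* Let $B$ be a closed ball containing $S$ in its interior, and let $c>\min f$. Put $B_c=B\cap\{f\le c\}$. By Theorem 3.1 and a partition of unity, there is a smooth $s:\Omega\to\operatorname{conv}S$ with $\nabla f(y)\cdot(s(y)-y)<0$. Multiply the field $s(y)-y$ by a smooth nonnegative function that vanishes near $S$ and equals $1$ on $\{f\ge c\}$.

The forward flow preserves $B$ and $B_c$, and by compactness it maps $B$ into $B_c$ in finite time. So the identity of $B_c$ is homotopic to a map factoring through $B$, and $B_c$ is contractible. Finally, $S=\bigcap_{c>\min f}B_c$. ∎

**Remark 5.1.** For $n=2$ and $X$ a pair of points, the construction of $f$ and of its descent segments in Theorem 5.1 still works. Choose a descent segment $[y,s(y))$ for each $y\in\Omega$, put $s(y)=y$ on $S$, and let $\eta(x,y)=s(y)-y$. All hypotheses of Theorem 4.1 other than Condition C then hold, and $S$ is disconnected. So Condition C cannot be omitted there.

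**Remark 5.2.** The kernel in Theorem 5.1 comes from a well-ordering, and no measurability is claimed for it. The theorem realizes homotopy types. We do not have a characterization of the sets themselves for $n\ge3$.

## 6 Variational-like inequality

The Stampacchia-type and Minty-type problems associated with $(f,\eta)$ ask for $\bar x$ such that, respectively,

$$\text{(SVLI)}\quad f'_+(\bar x;\eta(x,\bar x))\ge0\quad\forall x\in\mathbb R^n,$$

$$\text{(MVLI)}\quad f'_+(x;\eta(\bar x,x))\le0\quad\forall x\in\mathbb R^n.$$

**Corollary 6.1.** *Let $(f,\eta)$ be admissible, with $S\ne\emptyset$. Then (SVLI) and (MVLI) both have the solution set $S$. Hence Theorems 4.2 and 5.1 also hold for the solution sets of these two problems.*

*Proof.* A minimizer solves (SVLI), and the converse is pseudoinvexity; this is [4, Theorem 5.1].

Let $\bar x\in S$. The inequality in (MVLI) holds for $x\notin S$ by pseudoinvexity. For $x\in S$, it holds because $[x,x+\eta(\bar x,x)]\subset S$ by [4, Theorem 4.1].

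Let $\bar x\notin S$ and $s\in S$. Take $x=\bar x+\lambda\eta(s,\bar x)$, with $\lambda\in(0,1)$ so small that $x\notin S$. By Condition C, $\eta(\bar x,x)$ is a negative multiple of $\eta(s,x)$. Pseudoinvexity and suboddness give $f'_+(x;\eta(\bar x,x))>0$, so $\bar x$ does not solve (MVLI). ∎
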